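# Cache-aided Networks of Arbitrary Topology: Exact Optimality of the Separation Approach under Location-Oblivious Uncoded Cache Placement

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server with $N$ files reaches $K\le N$ users through an arbitrary memoryless network. Each user caches $M$ files' worth of uncoded bits and does not transmit, and the relays have no caches. The *separation approach* forms the XOR messages of Maddah-Ali and Niesen (MAN) and delivers them with a network code that ignores the caches. It was known to be within a factor of 24 of the best scheme based on uncoded placement and multicast messages.

We prove that, with the centralized or the decentralized MAN placement, separation is exactly optimal on every such network, among all delivery schemes. We deduce that a mixture of MAN placements with separated delivery is exactly optimal among all uncoded placements chosen before the users' locations are known. We also show that an uncoded placement tailored to the locations reduces the worst-case delay by at most a factor of 3. None of these results requires knowledge of the network's capacity region. As an application, we derive a converse bound for combination networks with the MAN placement. With two relays per user and $1/K\ll M/N\ll1$, it exceeds the cut-set bound by a factor of about 1.5.

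## I. Introduction

A cache can help a user in two ways. It can be applied after the network has delivered a message, to extract the desired bits. It can also be applied to the received signals themselves, to remove interference created inside the network. The second option is more general, but it ties the design of the caches to that of the network code. This paper shows that, for the standard placements, it brings no gain in delay.

### A. Cache-aided Shared-link Networks

Coded caching was introduced in [2], and its decentralized version in [3]. On a shared link with $N\ge K$, the centralized MAN scheme is optimal under uncoded placement [4], [5]. Coded placement can improve on it by a factor of at most about 2 [6]. These proofs compare the load of the scheme with an explicit lower bound.

### B. Cache-aided Relay and Noisy Networks

For other networks, a matching explicit bound is rarely available. Combination networks [7] are the best studied example. Wan, Tuninetti, Ji and Piantanida [1] gave four schemes for delivering the MAN messages over them, together with converse bounds for uncoded placement. Their bounds meet only for certain parameters. Elsewhere, the gap might be caused by the network code, by the decision to deliver the MAN messages, or by the placement. A later scheme [8] keeps the MAN placement but builds its messages from the topology, and reports lower loads than earlier separation-based schemes.

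The closest work to ours is by Naderializadeh, Maddah-Ali and Avestimehr [9]. They showed that on every memoryless network the decentralized MAN scheme is within a factor of 24 of optimal. The competing schemes in [9] must use uncoded placement and must themselves operate by generating and delivering multicast messages. For the Gaussian broadcast channel, separation is optimal within a factor of 2.01 in the generalized degrees of freedom sense [10]. When each subfile is missing from only one cache, exact optimality on single-hop channels follows from Tuncel's theorem [11]. With unequal cache sizes, joint cache-channel coding is known to be useful [12].

### C. Main Contributions

All results assume $N\ge K$, equal cache sizes, uncoded placement, relays without caches, and users that only receive. Delays are worst-case over demands, in the limit of large files.

1. *Exact separation.* For every mixture of MAN placements, the optimal delay equals the time needed to deliver the MAN messages to users without caches (Theorem 1).
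2. *Exact optimality.* If the placement is fixed before the users' locations are known, such mixtures are optimal. On networks that are symmetric in the users, they are optimal among all uncoded placements (Theorem 2).
3. *Value of knowing the locations.* On every network, the MAN scheme is within a factor of 3 of the best uncoded placement with unrestricted delivery (Theorem 3).
4. *Converse for combination networks.* For the MAN placement, we obtain an asymptotic bound from a differential inequality (Theorem 4).

| Competing placement | Competing delivery | Gap of the separation approach |
|---|---|---|
| any uncoded | multicast messages | at most 24 [9] |
| the same MAN placement | any | none |
| location-oblivious uncoded | any | none |
| any uncoded, user-symmetric network | any | none |
| any uncoded | any | at most 3 |

Theorems 1–3 are proved by simulation. We feed a given caching scheme with artificial files, chosen so that the users can decode without their caches.

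### D. Paper Organization

Section II gives the model and Section III states the results. Sections IV–VI contain the proofs, and Section VII concludes. A random coding lemma is proved in the Appendix.

### E. Notation Convention

We write $[n]=\{1,\dots,n\}$, $V_{\mathcal S}=(V_a:a\in\mathcal S)$, $R(\mathcal S)=\sum_{a\in\mathcal S}R_a$ and $\mu=M/N$. Information is measured in bits. We ignore the rounding of string lengths, which does not affect any limit.

## II. System Model and Some Known Results

### A. General System Model

A *network* consists of a server, finitely many relays and $K$ users. In each use of the network, the server and the relays choose inputs causally, and a fixed transition law produces the outputs. The law is memoryless. Alphabets are arbitrary, and both channel feedback to the server and per-codeword cost constraints are allowed. The only property we need is that a block code can be run repeatedly with independent noise.

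The server holds $N\ge K$ independent uniform files of $B$ bits. After the caches are filled, user $k$ demands file $d_k$, and all nodes learn $\mathbf d=(d_1,\dots,d_K)$. User $k$ decodes from its cache and its received sequence $Y_k$. A delay $T$ is achievable if, for every $\mathbf d$, there are codes with at most $TB$ network uses whose error probability vanishes as $B\to\infty$. Delays may be infinite.

In the $(H,r)$ *combination network*, the server is linked to $H$ relays. There is one user for each $r$-subset of relays, so $K=\binom Hr$. Every link carries one bit per use, and the delay is the max-link load of [1].

### B. Systems with Uncoded Cache Placement

An uncoded placement is an array $\mathbf x=(x_{i,\mathcal W})$ of nonnegative numbers. The subfile $F_{i,\mathcal W}$ of file $i$ has $x_{i,\mathcal W}B$ bits and is stored by exactly the users in $\mathcal W\subseteq[K]$. The constraints are

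$$\sum_{\mathcal W}x_{i,\mathcal W}=1\quad(i\in[N]),\qquad \sum_{i}\sum_{\mathcal W\ni k}x_{i,\mathcal W}\le M\quad(k\in[K]).$$

Let $T(\mathbf x)$ be the infimum of the delays achievable with $\mathbf x$. For a permutation $\pi$ of $[K]$, let $x^\pi_{i,\mathcal W}=x_{i,\pi^{-1}(\mathcal W)}$. This is the placement obtained when the holder of cache $k$ appears at terminal $\pi(k)$. Define

$$T^\star_{\rm u}(M)=\inf_{\mathbf x}T(\mathbf x),\qquad T^\star_{\rm obl}(M)=\inf_{\mathbf x}\max_\pi T(\mathbf x^\pi).$$

We call $T^\star_{\rm obl}$ the *location-oblivious* optimum. In its definition the placement may depend on the network but not on $\pi$, while the delivery may depend on both.

### C. MAN Placements and Multicast Messages

Let $\lambda$ be a probability vector on $\{0,\dots,K\}$. The placement $\mathbf x^\lambda$ is given by

$$x^\lambda_{i,\mathcal W}=\lambda_{|\mathcal W|}\Big/\binom K{|\mathcal W|},$$

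and uses memory $\frac NK\sum_t t\lambda_t$. A point mass at $t=K\mu$ gives the centralized MAN placement. The binomial law with parameters $(K,\mu)$ gives the subfile proportions of the decentralized placement. For nonempty $\mathcal J\subseteq[K]$, the MAN message and its normalized length are

$$W_{\mathcal J}=\bigoplus_{k\in\mathcal J}F_{d_k,\mathcal J\setminus\{k\}},\qquad m^\lambda_{\mathcal J}=\lambda_{|\mathcal J|-1}\Big/\binom K{|\mathcal J|-1}.$$

User $k$ recovers its file from its cache and the messages with $\mathcal J\ni k$.

### D. Two Auxiliary Problems

In the *side-information problem* $\mathbf s=(s_{k,\mathcal W}:k\notin\mathcal W)$, the server holds independent uniform strings $G_{k,\mathcal W}$ of $s_{k,\mathcal W}B$ bits. The string $G_{k,\mathcal W}$ is wanted by user $k$ and known to the users in $\mathcal W$. Denote the optimal delay by $S(\mathbf s)$.

In the *multicast problem* $\mathbf m=(m_{\mathcal J})$, the server holds independent uniform messages of $m_{\mathcal J}B$ bits. Message $\mathcal J$ is wanted by every user in $\mathcal J$, and nobody has side information. Denote the optimal delay by $\tau(\mathbf m)$.

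We use three elementary facts.

- **(F1)** $S$ and $\tau$ are monotone, positively homogeneous and subadditive. Subadditivity follows by running two codes in succession. For monotonicity, fix the surplus bits to values that do not increase the error probability.
- **(F2)** For distinct demands, the optimal delay with placement $\mathbf x$ is $S(\mathbf s)$, where $s_{k,\mathcal W}=x_{d_k,\mathcal W}$. Indeed, all other library bits can be fixed in the same way.
- **(F3)** A multicast code can carry messages with any joint distribution. Add a uniform offset to each message, and then fix the best value of the offsets.

By (F3), the separation approach achieves the delay $\tau(\mathbf m^\lambda)$ for every demand vector. We call a network *user-symmetric* if $S(\mathbf s)$ is unchanged when the users are permuted.

### E. Random Codes for the Multiple Access Channel

Let $(V_a)_{a\in\mathcal A}$ be finitely many independent, finite-valued random variables, and let $Y$ be jointly distributed with them. Define

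$$g(\mathcal S)=I(V_{\mathcal S};Y\mid V_{\mathcal A\setminus\mathcal S}).$$

Since the $V_a$ are independent, $g$ is nondecreasing. For each $a$, independently draw $2^{\ell R_a}$ codewords of length $\ell$, with letters i.i.d. as $V_a$. Let $\mathcal C$ denote these codebooks. Independent uniform indices $U_a$ select one codeword each, and $Y^\ell$ is the resulting output of the memoryless channel $P_{Y|V_{\mathcal A}}$.

**Lemma 1.**

(a) If $R(\mathcal S)<g(\mathcal S)$ for all nonempty $\mathcal S\subseteq\mathcal A$, then $U_{\mathcal A}$ can be decoded from $(Y^\ell,\mathcal C)$ with vanishing error probability.

(b) For arbitrary rates,
$$I(U_{\mathcal A};Y^\ell\mid\mathcal C)\ge \ell\min_{\mathcal S\subseteq\mathcal A}\{g(\mathcal S)+R(\mathcal A\setminus\mathcal S)\}-o(\ell).$$

(c) For arbitrary rates and every $\mathcal Z\subseteq\mathcal A$,
$$I(U_{\mathcal Z};Y^\ell\mid U_{\mathcal A\setminus\mathcal Z},\mathcal C)\le \ell\min_{\mathcal S\subseteq\mathcal Z}\{g(\mathcal S)+R(\mathcal Z\setminus\mathcal S)\}.$$

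Part (a) is the classical multiple access coding theorem [13]. Estimates like (b) and (c) appear in the study of random codes on interference networks [14]. The Appendix gives a short proof.

## III. Main Results

Throughout this section, the network is any network as in Section II-A, and $N\ge K$.

### A. Exact Optimality Results

**Theorem 1 (Exact separation).** For a side-information problem $\mathbf s$, let

$$m^-_{\mathcal J}=\min_{k\in\mathcal J}s_{k,\mathcal J\setminus\{k\}},\qquad m^+_{\mathcal J}=\max_{k\in\mathcal J}s_{k,\mathcal J\setminus\{k\}}.$$

Then $\tau(\mathbf m^-)\le S(\mathbf s)\le\tau(\mathbf m^+)$. In particular, for every $\lambda$,

$$T(\mathbf x^\lambda)=\tau(\mathbf m^\lambda).$$

Hence any delay attained with the MAN placement, including that of [8], is also attained by delivering the original MAN messages. Uncacheable private messages change only the entries $s_{k,\emptyset}$, so separation remains exact when they are present.

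**Theorem 2 (Optimal location-oblivious uncoded placement).** For every $M\in[0,N]$,

$$T^\star_{\rm obl}(M)=\inf\Big\{\tau(\mathbf m^\lambda):\ \sum_t t\lambda_t\le K\mu\Big\}.$$

If the network is user-symmetric, this is also the value of $T^\star_{\rm u}(M)$.

On the shared link, $\tau(\mathbf m)=\sum_{\mathcal J}m_{\mathcal J}$, and Theorem 2 recovers the optimal tradeoff of [4], [5] for $N\ge K$.

### B. Order Optimality Results

**Theorem 3 (Comparison with all uncoded placements).**

1. Let $\lambda$ describe the decentralized placement with memory $M$, or the centralized one when $K\mu$ is an integer. Then
$$\tau(\mathbf m^\lambda)\le3\,T^\star_{\rm u}(M).$$
Consequently $T^\star_{\rm u}(M)\le T^\star_{\rm obl}(M)\le3T^\star_{\rm u}(M)$.
2. Let $n$ be a positive integer with $n\mu<1$, and let $\lambda$ describe the decentralized placement with the larger memory $N/n$. Then
$$\tau(\mathbf m^\lambda)\le \frac{T^\star_{\rm u}(M)}{1-n\mu}.$$

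Thus $C=1/(n\mu)$ times as much memory brings the decentralized scheme within a factor of $C/(C-1)$ of the best tailored uncoded placement.

### C. A Converse Bound for Combination Networks

**Theorem 4 (MAN placement, any delivery).** Fix $r\ge2$. Consider $(H,r)$ combination networks with the centralized MAN placement, where $t=K\mu\to\infty$ and $\mu\to0$. The optimal max-link load $R$ satisfies

$$R\ \ge\ (c_r-o(1))\,\frac{\mu^{-(1-1/r)}}{((r-1)!)^{1/r}},\qquad c_r=(2r)^{-1/r}\,\frac{\Gamma(1-\frac1{2r})}{\Gamma(1+\frac1{2r})}.$$

For $r=2$ this reads $R\ge(c_2-o(1))\sqrt{N/M}$, where $c_2=2\Gamma(3/4)/\Gamma(1/4)\approx0.676$.

For comparison, apply the cut-set argument of [1], [7] to the same placement. A cut of $a$ relays must carry every message wanted by one of its $\binom ar$ users. Optimizing over $a$ gives a bound of the same form, with $c_r$ replaced by $\max_{y>0}(1-e^{-y^r/r})/y$. For $r=2$ this is about $0.451$.

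## IV. Proofs of the Exact Optimality Results

The key observation concerns the strings that would be XORed together:

$$V_{\mathcal J}=\big(G_{k,\mathcal J\setminus\{k\}}:k\in\mathcal J\big).$$

Everything that user $k$ wants, and everything that it knows, lies in the tuples $V_{\mathcal J}$ with $\mathcal J\ni k$. Suppose we generate each $V_{\mathcal J}$ from a single message intended for $\mathcal J$. The side information of user $k$ is then a function of messages that it has to decode anyway.

### A. Example: Linear Schemes

Assume $\mathbf m^-=\mathbf m^+$, and consider a linear scheme over $\mathbb F_q$ on a network of error-free links. Let $\mathbf g_k$ list the symbols wanted by user $k$. Let $\mathbf g_{j,k}$ list the symbols wanted by $j$ and known to $k$. Linear decoding means that, for some matrices $A_k$ and $C_{kj}$,

$$A_kY_k=\mathbf g_k-\sum_{j\ne k}C_{kj}\,\mathbf g_{j,k}.$$

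Given multicast messages $W_{\mathcal J}$, choose scalars $z_1,\dots,z_K$ and run the scheme with $G_{j,\mathcal J\setminus\{j\}}=z_jW_{\mathcal J}$. Writing $\mathbf w_k=(W_{\mathcal J}:\mathcal J\ni k)$, we get

$$A_kY_k=\Big(z_kI-\sum_{j\ne k}z_jC'_{kj}\Big)\mathbf w_k$$

for square matrices $C'_{kj}$. The determinant of this system is monic in $z_k$, so the product of the $K$ determinants is a nonzero polynomial. As in algebraic network coding [15], it has a nonzero value over a large enough extension field. With those scalars, every user decodes its messages without side information. The loads and the relay operations are unchanged.

For a general scheme, random codebooks play the role of the scalars.

### B. Proof of Theorem 1

For the upper bound, pad the strings in $V_{\mathcal J}$ to a common length and multicast their XOR to $\mathcal J$.

For the lower bound, write $\mathbf m=\mathbf m^-$. By (F1), we may assume that $s_{k,\mathcal J\setminus\{k\}}=m_{\mathcal J}$ for all $k\in\mathcal J$. Discard the sets with $m_{\mathcal J}=0$. If none remain, there is nothing to prove. Otherwise let $m_0$ be the smallest remaining value.

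Fix $T>S(\mathbf s)$ and $\varepsilon\in(0,1)$. By Fano's inequality, for some large $B$ there is a code with at most $TB$ network uses such that, for each $k$,

$$H(\text{strings wanted by }k\mid Y_k,\ \text{strings known to }k)<\varepsilon m_0B. \tag{1}$$

Fix $k$ and let $\mathcal A$ be the family of remaining sets that contain $k$. Regard one run of this code as a multiple access channel with inputs $(V_{\mathcal J})_{\mathcal J\in\mathcal A}$ and output $Y_k$. The other tuples are independent and uniform, and we treat them as noise.

Let $\mathcal S\subseteq\mathcal A$ be nonempty. Let $P=(G_{k,\mathcal J\setminus\{k\}})_{\mathcal J\in\mathcal S}$, and let $Q$ consist of all the other strings in $V_{\mathcal A}$. Then $Q$ includes all the side information of user $k$. The chain rule and (1) give

$$g(\mathcal S)\ge I(P;Y_k\mid Q)>\sum_{\mathcal J\in\mathcal S}m_{\mathcal J}B-\varepsilon m_0B\ge(1-\varepsilon)\sum_{\mathcal J\in\mathcal S}m_{\mathcal J}B. \tag{2}$$

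We now build a multicast code. For each $\mathcal J$, draw one random codebook of length $\ell$ and rate $R_{\mathcal J}=(1-\varepsilon)m_{\mathcal J}B$, with letters uniform on the alphabet of $V_{\mathcal J}$. The server encodes message $\mathcal J$ with this codebook. It then runs the given code $\ell$ times, using the $i$-th letters of the codewords as the strings of the $i$-th run.

Averaged over the codebooks, each user sees exactly the setting of Lemma 1. By (2) and Lemma 1(a), it decodes all its messages with vanishing error probability and without side information. A union bound over the users then yields good deterministic codebooks.

This code delivers $\ell(1-\varepsilon)m_{\mathcal J}B$ bits to each $\mathcal J$ in at most $\ell TB$ network uses. Hence $\tau(\mathbf m)\le T/(1-\varepsilon)$. Letting $\varepsilon\to0$ and $T\to S(\mathbf s)$ proves the lower bound.

Finally, the placement $\mathbf x^\lambda$ with distinct demands has $\mathbf m^-=\mathbf m^\lambda$. So (F2) gives $T(\mathbf x^\lambda)\ge\tau(\mathbf m^\lambda)$, and (F3) gives the reverse inequality. ∎

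### C. Proof of Theorem 2

Each $\mathbf x^\lambda$ is invariant under permutations, so the stated infimum is achievable.

Conversely, take any placement $\mathbf x$ and let $T=\max_\pi T(\mathbf x^\pi)$. For each $\pi$ and each vector $\mathbf d$ of distinct demands, (F2) gives $S(\mathbf s^{\pi,\mathbf d})\le T$, where $s^{\pi,\mathbf d}_{k,\mathcal W}=x^\pi_{d_k,\mathcal W}$. The average of these vectors over all $(\pi,\mathbf d)$ is

$$\bar s_{k,\mathcal W}=\lambda_{|\mathcal W|}\Big/\binom K{|\mathcal W|},\qquad\text{where }\lambda_t=\frac1N\sum_i\sum_{|\mathcal W|=t}x_{i,\mathcal W}.$$

The file constraints give $\sum_t\lambda_t=1$, and the sum of the memory constraints gives $\sum_tt\lambda_t\le K\mu$. By Theorem 1 and (F1),

$$\tau(\mathbf m^\lambda)=S(\bar{\mathbf s})\le T.$$

On a user-symmetric network, $S(\mathbf s^{\pi,\mathbf d})\le T(\mathbf x)$ for all $\pi$ and $\mathbf d$. The same argument then applies with $T=T(\mathbf x)$. ∎

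## V. Proof of the Order Optimality Results

For an arbitrary placement, $\mathbf m^-$ may be zero, so Theorem 1 is not enough. We instead run the given scheme with only a few active files, so that little side information is missing.

### A. From a Caching Scheme to a Multicast Code

**Proposition 1.** Let $\mathcal G_1,\dots,\mathcal G_n$ be disjoint nonempty sets of users, and let $L$ be a positive integer. Suppose that

$$\rho_{n,L}:=\frac{2\,[L(1-\mu)-(n-1)\mu]}{L(L+1)}>0.$$

Let $\mathbf m$ assign length $\rho_{n,L}$ to each $\mathcal G_b$ and zero to all other sets. Then $\tau(\mathbf m)\le T^\star_{\rm u}(M)$.

*Proof.* Take a placement $\mathbf x$, a delay $T>T(\mathbf x)$, and $\delta>0$. Choose $B$ so large that Fano's inequality bounds each user's equivocation about its file by $\delta B$, for every demand vector.

*Step 1: one choice of active files.* Fix an injection $\sigma:[n]\to[N]$. Let the users in $\mathcal G_b$ demand file $\sigma(b)$, and let any remaining users demand $\sigma(1)$. Fix the other $N-n$ files to values that do not increase the error probability. Write $V_{(b,\mathcal W)}=F_{\sigma(b),\mathcal W}$. For a set $\mathcal S$ of such indices, let $\|\mathcal S\|$ be the total number of bits in $V_{\mathcal S}$.

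Fix $k\in\mathcal G_b$ and define

$$\mathcal D=\{(b,\mathcal W):k\notin\mathcal W\},\qquad \mathcal O=\{(b,\mathcal W):k\in\mathcal W\},$$
$$\mathcal Z=\{(b',\mathcal W):b'\ne b,\ k\in\mathcal W\}.$$

These index, in order, the missing part of the user's file, the cached part of that file, and the cached parts of the other active files. Let $\mathcal A=\mathcal D\cup\mathcal O\cup\mathcal Z$, and define $g$ as in Section II-E with output $Y_k$. The cache is determined by $V_{\mathcal O\cup\mathcal Z}$. So Fano's inequality and the monotonicity of $g$ give

$$g(\mathcal S)\ge g(\mathcal S\cap\mathcal D)\ge\|\mathcal S\cap\mathcal D\|-\delta B\qquad(\mathcal S\subseteq\mathcal A). \tag{3}$$

*Step 2: a telescoping inequality.* For $\mathcal E\subseteq\mathcal A$ and an integer $j\ge0$, let

$$g_j(\mathcal E)=\min_{\mathcal S\subseteq\mathcal E}\{j\,g(\mathcal S)+\|\mathcal E\setminus\mathcal S\|\}.$$

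This has the form of the rank function of a $j$-fold matroid union [16]. Note that $g_0(\mathcal Z)=0$ and $g_j(\mathcal Z)\le\|\mathcal Z\|$.

Let $j\ge1$ and $\mathcal S\subseteq\mathcal A$. Bound one copy of $g(\mathcal S)$ by (3), and the other $j-1$ copies by $g(\mathcal S\cap\mathcal Z)$. This gives

$$j\,g(\mathcal S)+\|\mathcal A\setminus\mathcal S\|\ge\|\mathcal D\|-\delta B+(j-1)\,g(\mathcal S\cap\mathcal Z)+\|\mathcal Z\setminus\mathcal S\|.$$

Therefore $g_j(\mathcal A)\ge\|\mathcal D\|-\delta B+g_{j-1}(\mathcal Z)$. Summing over $j$,

$$\sum_{j=1}^L\big[g_j(\mathcal A)-g_j(\mathcal Z)\big]\ge L\|\mathcal D\|-\|\mathcal Z\|-L\delta B. \tag{4}$$

*Step 3: inner codes.* We use $L$ independent stages. In stage $j$, each subfile $V_a$ of an active file gets its own random codebook, of length $j\ell$ and rate $R_a=\|\{a\}\|/j$. The caching scheme is run $j\ell$ times on the letters of the selected codewords. This construction does not depend on $k$.

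Let $\mathcal C$ denote the codebooks indexed by $\mathcal A$. The letters of the other codewords are i.i.d. uniform and act as noise. By the chain rule and Lemma 1(b) and (c), stage $j$ satisfies

$$I(U_{\mathcal D\cup\mathcal O};Y_k^{j\ell}\mid\mathcal C)\ge\ell\,[g_j(\mathcal A)-g_j(\mathcal Z)]-o(\ell). \tag{5}$$

Here $U_{\mathcal D\cup\mathcal O}$ consists of all the codeword indices of file $\sigma(b)$, so it is the same for every user in $\mathcal G_b$. Revealing the remaining codebooks cannot decrease (5), because they are independent of these indices and of $\mathcal C$.

*Step 4: outer code.* Form a superblock by performing the $L$ stages once for each injection $\sigma$. Let $\mu_k\le\mu$ be the fraction of the library stored by user $k$. Averaged over $\sigma$, we have $\|\mathcal D\|=(1-\mu_k)B$ and $\|\mathcal Z\|=(n-1)\mu_kB$.

Let $\mathbf U_b$ collect all the indices of group $b$ in the superblock. Each $\sigma$ accounts for $\ell L(L+1)/2$ runs of the caching scheme. By (4) and (5), for large $\ell$, every user in $\mathcal G_b$ obtains at least $(\rho_{n,L}-2\delta)B$ bits of mutual information about $\mathbf U_b$ per run.

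Repeat the superblock many times, with fresh inner codebooks known to all nodes. Give each group an independent random outer code over the alphabet of $\mathbf U_b$, and let each user treat the other groups as noise. By the channel coding theorem, every user decodes its group's message at any rate below the one just computed. Fixing the best realization of all codebooks makes the code deterministic.

Each run takes at most $TB$ network uses. Letting $\delta\to0$ gives $\tau(\mathbf m)\le T$, and taking the infimum over $T$ and $\mathbf x$ completes the proof. ∎

Since $\rho_{n,L}$ is nonincreasing in $n$, Proposition 1 remains valid when some of the $\mathcal G_b$ are empty. One simply omits them, which leaves at most $K\le N$ groups.

### B. Proof of Theorem 3

For part 1, the cases $\mu=0$ and $\mu=1$ are immediate, so assume $0<\mu<1$. We use $L=2$, for which

$$\rho_{n,2}=\frac{2-\mu-n\mu}{3}.$$

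By (F1), the conclusion of Proposition 1 also holds for any average of the vectors $\mathbf m$ that it covers.

*Decentralized placement.* Let $n=\lfloor1/\mu\rfloor$. Independently, each user joins group $b$ with probability $\mu$ for each $b\in[n]$, and joins no group with probability $1-n\mu$. The average length assigned to a nonempty set $\mathcal J$ is

$$n\rho_{n,2}\,\mu^{|\mathcal J|}(1-\mu)^{K-|\mathcal J|}=\frac{z(2-\mu-z)}{3(1-\mu)}\,m^\lambda_{\mathcal J},\qquad z=n\mu\in[1-\mu,1].$$

The concave function $z(2-\mu-z)$ equals $1-\mu$ at both ends of this interval. The average length is therefore at least $m^\lambda_{\mathcal J}/3$, as required.

*Centralized placement.* Let $t=K\mu$, $\nu=K/(t+1)$ and $n=\lfloor\nu\rfloor$. Choose $n$ disjoint groups of size $t+1$ uniformly at random. The average length assigned to a set of size $t+1$ is

$$\frac{n\rho_{n,2}}{\binom K{t+1}}=\frac{h(n)}{3\nu(1-\mu)}\cdot\frac1{\binom Kt},\qquad h(u)=u(2-\mu-u\mu).$$

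It remains to show that $h(n)\ge\nu(1-\mu)$. If $\nu<2$, then $n=1$ and $h(1)=2(1-\mu)$. If $\nu\ge2$, then $\nu\mu\le1$ gives

$$h(\nu)-\nu(1-\mu)=\nu(1-\nu\mu)\ge0,$$
$$h(\nu-1)-\nu(1-\mu)=(\nu-2)(1-\nu\mu)\ge0.$$

Since $h$ is concave and $n\in[\nu-1,\nu]$, the claim follows.

*Part 2.* Use $L=1$, for which $\rho_{n,1}=1-n\mu$. Assign each user to a uniformly random group in $[n]$. The average length assigned to $\mathcal J$ is

$$(1-n\mu)\,n^{1-|\mathcal J|}(1-1/n)^{K-|\mathcal J|}\ge(1-n\mu)\,m^\lambda_{\mathcal J}.\qquad ∎$$

## VI. Proof of the Converse Bound for Combination Networks

By Theorem 1, it suffices to treat the multicast problem. It has one independent message $W_{\mathcal J}$ of $B/\binom Kt$ bits for each set $\mathcal J$ of $t+1$ users. This reduction lets us use the fact that users on different relays decode the same message, which forces the relay signals to be dependent. Common messages are exploited in a related way by the generalized cut-set bounds of [17].

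Let $W$ denote all the messages, and let $X_h$ be the signal sent to relay $h$. Then $H(W)=wB$, where $w=(K-t)/(t+1)$. Define

$$D_a=\mathbb E_{\mathcal Q}\,\frac{H(W\mid X_{\mathcal Q})}{H(W)},$$

where $\mathcal Q$ is a uniformly random set of $a$ relays. For each fixed network, take codes whose load tends to $R$ and whose error probability vanishes. Pass to a subsequence on which every $D_a$ converges, so that Fano terms can be omitted. The limits satisfy

$$D_0=1,\qquad D_a\ge0,\qquad 0\le D_a-D_{a+1}\le R/w. \tag{6}$$

### A. A Second-Difference Inequality

Let $\Gamma(\mathcal Q,\mathcal J)$ be the set of relays $u\notin\mathcal Q$ such that some user in $\mathcal J$ is connected to $u$ and to $r-1$ relays of $\mathcal Q$. If $u$ and $v$ both lie in this set, then $W_{\mathcal J}$ can be decoded from $(X_{\mathcal Q},X_u)$ and also from $(X_{\mathcal Q},X_v)$.

Fix an order on the messages. For distinct $u,v\notin\mathcal Q$, let $\Lambda=\{\mathcal J:u,v\in\Gamma(\mathcal Q,\mathcal J)\}$. Then

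$$I(X_u;X_v\mid X_{\mathcal Q})\ge H(W_\Lambda\mid X_{\mathcal Q})\ge\sum_{\mathcal J\in\Lambda}H(W_{\mathcal J}\mid X_{\mathcal Q},W_{<\mathcal J}). \tag{7}$$

Since $H(W\mid X_{\mathcal Q})=H(W)-H(X_{\mathcal Q})$, the average of the left side over $(\mathcal Q,u,v)$ is $(D_a-2D_{a+1}+D_{a+2})H(W)$.

Let $\gamma(\mathcal Q,\mathcal J)$ be the fraction of pairs of relays outside $\mathcal Q$ that lie in $\Gamma(\mathcal Q,\mathcal J)$. After averaging over $(u,v)$, the term of message $\mathcal J$ in (7) has weight $\gamma(\mathcal Q,\mathcal J)$. Each term is at most $H(W)/\binom K{t+1}$, and the terms of all messages sum to $H(W\mid X_{\mathcal Q})$. Hence, for every $\theta\ge0$,

$$D_a-2D_{a+1}+D_{a+2}\ge\theta\,\big(D_a-\Pr[\gamma(\mathcal Q,\mathcal J)<\theta]\big), \tag{8}$$

where $\mathcal J$ is uniform.

### B. Concentration

Put $p=(t+1)/K$ and $\kappa=((r-1)!/p)^{1/r}$. Under the assumptions of Theorem 4,

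$$\kappa\to\infty,\qquad H/\kappa\ge(r(t+1))^{1/r}\to\infty.$$

Let $a=y\kappa$, with $y$ in a compact subset of $(0,\infty)$. The estimates below are uniform on that subset.

For each $u\notin\mathcal Q$, there are $b=\binom a{r-1}$ users connected to $u$ and otherwise only to $\mathcal Q$. These sets of users are disjoint for different $u$, and $u\in\Gamma$ exactly when $\mathcal J$ meets the set of $u$. Since $pb=(1+o(1))y^{r-1}/\kappa\to0$ and $1-(1-p)^b\le\Pr[u\in\Gamma]\le pb$, we have

$$\Pr[u\in\Gamma]=(1+o(1))\,y^{r-1}/\kappa.$$

These events are pairwise negatively correlated, because

$$\frac{\binom{K-2b}{t+1}}{\binom K{t+1}}\le\left(\frac{\binom{K-b}{t+1}}{\binom K{t+1}}\right)^2.$$

So $\operatorname{Var}|\Gamma|\le\mathbb E|\Gamma|$. Also $\mathbb E|\Gamma|\to\infty$, since $H/\kappa\to\infty$. By Chebyshev's inequality, $\gamma=(1+o(1))y^{2r-2}/\kappa^2$ with probability $1-o(1)$. Substituting in (8),

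$$\kappa^2(D_a-2D_{a+1}+D_{a+2})\ge y^{2r-2}D_a-o(1). \tag{9}$$

### C. Proof of Theorem 4

Let $c=\liminf\kappa R/w$. We may assume $c<\infty$, and we pass to a subsequence attaining it. Interpolate the points $(a/\kappa,D_a)$ linearly. By (6), the resulting functions are uniformly Lipschitz. A further subsequence therefore converges locally uniformly to a function $f:[0,\infty)\to[0,1]$ with

$$f(0)=1,\qquad f(y)\ge1-cy.$$

Multiply (9) by a nonnegative smooth test function and sum by parts. In the limit, $f''\ge y^{2r-2}f$ on $(0,\infty)$ in the sense of distributions.

The equation $\varphi''=y^{2r-2}\varphi$ has a positive solution with $\varphi(0)=1$ that is proportional to $\sqrt y\,K_{1/(2r)}(y^r/r)$. Here $K_\alpha$ is the modified Bessel function [18, §10.13 and §10.36]. We have

$$K_\alpha=\frac{\pi}{2\sin\pi\alpha}\,(I_{-\alpha}-I_\alpha),\qquad I_{\pm\alpha}(z)=\frac{(z/2)^{\pm\alpha}}{\Gamma(1\pm\alpha)}\big(1+O(z^2)\big).$$

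Setting $\alpha=1/(2r)$ gives $\varphi'(0)=-c_r$.

We claim that $f\le\varphi$. Otherwise, take a maximal open interval on which $f-\varphi>0$. On this interval,

$$(f-\varphi)''\ge y^{2r-2}(f-\varphi)\ge0.$$

So $f-\varphi$ is convex and positive there, and it vanishes at the left endpoint. It must therefore grow at least linearly and never return to zero. This contradicts $f\le1$.

Thus $1-cy\le\varphi(y)$ for all $y>0$, and letting $y\to0$ gives $c\ge c_r$. Finally, $p\sim\mu$ and $w\sim1/\mu$, so

$$\frac w\kappa\sim\frac{\mu^{-(1-1/r)}}{((r-1)!)^{1/r}}.\qquad ∎$$

## VII. Conclusions

With the MAN placement and $N\ge K$, optimal delivery on any network in our model is exactly a multicast problem without caches. Mixtures of MAN placements are optimal among location-oblivious uncoded placements, and knowledge of the locations is worth at most a factor of 3. For combination networks with the MAN placement, any suboptimality of the schemes in [1] therefore lies in their network codes and not in their choice of messages.

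Several questions are not settled here. We do not compute $\tau$ for general networks, and we do not show that Theorem 4 is tight. The constant 3 may not be the best possible. For the decentralized scheme it cannot be lowered below $3/2$, as the shared link with $K=2$ and $M=N/2$ shows. Coded placement, caches at the relays, and the case $N<K$ are outside the scope of the results.

## Appendix: Proof of Lemma 1

For (a) and (b), we may quantize $Y$ to a finite alphabet while changing each $g(\mathcal S)$ by an arbitrarily small amount. Let $\mathcal L$ be the list of index tuples whose codewords are jointly typical with $Y^\ell$. The transmitted tuple lies in $\mathcal L$ with probability $1-o(1)$.

Consider a tuple that differs from the transmitted one exactly on $\mathcal S$. Its codewords in $\mathcal S$ are independent of $Y^\ell$ and of its other codewords. By the joint typicality lemma [13], the expected number of such tuples in $\mathcal L$ is at most $2^{\ell(R(\mathcal S)-g(\mathcal S)+\varepsilon)}$, where $\varepsilon>0$ is arbitrary. This proves (a).

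For (b), let $\Delta=\max_{\mathcal S\subseteq\mathcal A}\{R(\mathcal S)-g(\mathcal S)\}\ge0$. Then $\mathbb E|\mathcal L|\le2^{|\mathcal A|}\,2^{\ell(\Delta+\varepsilon)}$. Fano's inequality for lists and Jensen's inequality give

$$H(U_{\mathcal A}\mid Y^\ell,\mathcal C)\le\log_2(1+\mathbb E|\mathcal L|)+o(\ell)\le\ell(\Delta+\varepsilon)+o(\ell).$$

Subtracting this from $H(U_{\mathcal A})=\ell R(\mathcal A)$ proves (b).

For (c), take any $\mathcal S\subseteq\mathcal Z$. By the chain rule, the left side of (c) is at most

$$H(U_{\mathcal Z\setminus\mathcal S})+I(U_{\mathcal S};Y^\ell\mid U_{\mathcal A\setminus\mathcal S},\mathcal C).$$

The first term is $\ell R(\mathcal Z\setminus\mathcal S)$. The second is at most

$$I(U_{\mathcal S},\mathcal C_{\mathcal S};Y^\ell\mid U_{\mathcal A\setminus\mathcal S},\mathcal C_{\mathcal A\setminus\mathcal S})=I(V^\ell_{\mathcal S};Y^\ell\mid V^\ell_{\mathcal A\setminus\mathcal S})=\ell\, g(\mathcal S).\qquad ∎$$

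## References

[1] K. Wan, D. Tuninetti, M. Ji, and P. Piantanida, "Combination networks with end-user-caches: Novel achievable and converse bounds under uncoded cache placement," arXiv:1701.06884.

[2] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[3] M. A. Maddah-Ali and U. Niesen, "Decentralized coded caching attains order-optimal memory-rate tradeoff," *IEEE/ACM Trans. Netw.*, 2015.

[4] K. Wan, D. Tuninetti, and P. Piantanida, "On the optimality of uncoded cache placement," *IEEE Inf. Theory Workshop*, 2016.

[5] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "The exact rate-memory tradeoff for caching with uncoded prefetching," *IEEE Trans. Inf. Theory*, 2018.

[6] Q. Yu, M. A. Maddah-Ali, and A. S. Avestimehr, "Characterizing the rate-memory tradeoff in cache networks within a factor of 2," arXiv:1702.04563.

[7] M. Ji, M. F. Wong, A. M. Tulino, J. Llorca, G. Caire, M. Effros, and M. Langberg, "On the fundamental limits of caching in combination networks," *IEEE SPAWC*, 2015.

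[8] K. Wan, M. Ji, P. Piantanida, and D. Tuninetti, "Caching in combination networks: Novel multicast message generation and delivery by leveraging the network topology," arXiv:1710.06752.

[9] N. Naderializadeh, M. A. Maddah-Ali, and A. S. Avestimehr, "On the optimality of separation between caching and delivery in general cache networks," arXiv:1701.05881.

[10] H. Joudeh, E. Lampiris, P. Elia, and G. Caire, "Fundamental limits of wireless caching under mixed cacheable and uncacheable traffic," arXiv:2002.07691.

[11] E. Tuncel, "Slepian–Wolf coding over broadcast channels," *IEEE Trans. Inf. Theory*, 2006.

[12] S. Saeedi Bidokhti, M. Wigger, and A. Yener, "Benefits of cache assignment on degraded broadcast channels," arXiv:1702.08044.

[13] A. El Gamal and Y.-H. Kim, *Network Information Theory*. Cambridge University Press, 2011.

[14] B. Bandemer, A. El Gamal, and Y.-H. Kim, "Optimal achievable rates for interference networks with random codes," *IEEE Trans. Inf. Theory*, 2015.

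[15] R. Koetter and M. Médard, "An algebraic approach to network coding," *IEEE/ACM Trans. Netw.*, 2003.

[16] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.

[17] A. Salimi, T. Liu, and S. Cui, "Generalized cut-set bounds for broadcast networks," *IEEE Trans. Inf. Theory*, 2015.

[18] F. W. J. Olver, D. W. Lozier, R. F. Boisvert, and C. W. Clark, Eds., *NIST Handbook of Mathematical Functions*. Cambridge University Press, 2010.
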